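# N-BIT PARITY WITH FIVE OR MORE HIDDEN LAYERS: THE MINIMUM NUMBER OF THRESHOLD NEURONS, TO WITHIN ONE, FOR LARGE N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered networks of threshold neurons with arbitrary real weights and $d$ hidden layers are considered. It is proved that for all $d\ge5$ and all sufficiently large $N$, a mixed radix counter computes the $N$-bit parity function with at most one neuron more than the minimum. For all $N$ outside a set of density zero it is exactly minimal, simultaneously for all $d\ge5$. For every fixed $d\ge3$ the minimum is $(1+o(1))\,d\,(N/2)^{1/d}$. For parity restricted to a central band of at most $c\sqrt N/\log N$ levels of the cube, the exact minimum is found at every depth, and also for Gamba perceptrons.

**Key words:** neural networks, XOR problem, threshold circuits, size and depth, Gamba perceptrons

**AMS Mathematics Subject Classification:** 68Q06, 68Q17, 52C17

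## 1 Introduction

How many threshold neurons are needed to decide whether $|x|=x_1+\dots+x_N$ is odd, for $x\in\{0,1\}^N$? We study this question for networks of a prescribed depth.

Let $\theta(z)=1$ for $z\ge0$ and $\theta(z)=0$ for $z<0$. An *ordered network* with $m$ neurons is given by

$$b_j=\theta\Big(\langle w_j,x\rangle+\sum_{l<j}v_{l,j}b_l-T_j\Big),\qquad j=1,\dots,m, \tag{1}$$

with arbitrary real weights and thresholds. Its output is $b_m$. The network has $d$ *hidden layers* of *widths* $k_1,\dots,k_d\ge0$ if its neurons split into consecutive groups of sizes $k_1,\dots,k_d$ and $k_{d+1}=1$, with no connections inside a group. Every neuron may read the input and all earlier layers, so these are the general threshold circuits of depth at most $d+1$. Let $M_d(N)$ be the least number of neurons in such a network for $N$-bit parity.

Without a restriction on depth the minimum is $\lceil\log_2(N+1)\rceil$; see Wegener [12] and Arslanov [1]. The proof in [1] makes one neuron constant at a time, at the price of half of the variables. The same paper asks about minimality for two shallow architectures: the Gamba perceptron of Minsky and Papert [8], and its generalization with direct connections from input to output [5].

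Between these extremes, Siu, Roychowdhury and Kailath constructed networks with $O(dN^{1/d})$ neurons [9]. They also proved nearly matching lower bounds for polynomially bounded weights [10]. For arbitrary weights and fixed $d$, Impagliazzo, Paturi and Saks [6] obtained $M_d(N)=\Omega(N^{1/(2d)})$. Zhou and Li [15] recently raised this to $N^{2/(3d-1)}$, up to logarithmic factors. They use the $\Omega(N/\log N)$ bound of Wang and Zhang for slicing the edges of the cube by hyperplanes; see also Xie [13].

We compare an arbitrary network with a specific one. Put

$$\Pi=\prod_{r=1}^{d+1}(k_r+1)=2(k_1+1)\cdots(k_d+1).$$

A counter in a mixed radix system computes parity whenever $N<\Pi$. For given $m$ and $d$, the product is largest when the widths are as equal as possible. Its value is then

$$\Pi_d(m)=2(a+2)^{b}(a+1)^{d-b},\qquad\text{where } m-1=ad+b,\quad 0\le b<d.$$

So the best counter has

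$$F_d(N)=\min\{m:\ \Pi_d(m)>N\}$$

neurons. For fixed $d$ we have $F_d(N)=d(N/2)^{1/d}+O(1)$.

The counter gives all inputs the same weight, and it is not evident that this is the best choice. In the related slicing problem it is not: $N$ hyperplanes with equal weights are needed, while $4N/5+O(1)$ general hyperplanes suffice [11].

In Section 2 we prove that every ordered network for $N$-bit parity, $N\ge 2$, satisfies

$$N\le\Pi+C\,m^{5/4}\sqrt N\,\log^3N. \tag{2}$$

We deduce the following.

- For large $N$ and all $d\ge5$, the number $M_d(N)$ is $F_d(N)$ or $F_d(N)-1$.
- For all $N$ outside a set of density zero, $M_d(N)=F_d(N)$ for all $d\ge5$.
- $M_4(N)=F_4(N)-O(\log N)$ and $M_3(N)=(1-o(1))F_3(N)$.

In Section 3 we find the exact minimum for parity on a narrow band of levels. This includes both shallow architectures of [1]. For the whole cube, the cases $d=1$ and $d=2$ are not settled here.

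Throughout, $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. We put $\Lambda=\lceil\log_2N\rceil+3$, so that $2^\Lambda\ge8N$. A vector indexed by a subset of the variables is extended by zeros when it occurs in an inner product.

## 2 Ordered networks of a given depth for the parity function

For $0\le r\le d+1$ write

$$A_r=\prod_{i\le r}(k_i+1),\qquad B_r=\Pi/A_r .$$

### 2.1 The counter

Let $N<\Pi$. Then $|x|$ has a unique expansion $\sum_{r=1}^{d+1}c_rB_r$ with digits $0\le c_r\le k_r$. Let layer $r$ consist of the neurons

$$\theta\Big(|x|-\sum_{l<r}c_lB_l-iB_r\Big),\qquad i=1,\dots,k_r. \tag{3}$$

Their sum is $c_r$, so (3) has the form (1). The numbers $B_1,\dots,B_d$ are even. Hence the output $c_{d+1}$ is the parity of $|x|$, and $M_d(N)\le F_d(N)$.

With a single real input nothing better is possible, by a standard count.

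**Lemma 1.** *Replace each $\langle w_j,x\rangle$ in (1) by an affine function of a real variable $t$. Then the real line splits into at most $\Pi$ intervals, on each of which all neurons are constant.*

**Proof.** Take an interval on which the first $r-1$ layers are constant. Each neuron of layer $r$ is monotone there, so the layer splits it into at most $k_r+1$ intervals. Induction on $r$ gives the claim. ∎

We shall reduce the general case to Lemma 1. The first layers are made constant by fixing variables, and a layer of width $k$ costs a factor only slightly larger than $k+1$. The remaining layers are then restricted to a sequence of inputs on which they behave exactly as on a line. The second step loses nothing in the product $\Pi$, but it needs a reserve of extra variables.

### 2.2 A line inside the cube

The group invariance theorem of [8] reduces a perceptron of bounded order to one variable by averaging over permutations. Such averaging is not available for several layers. The next lemma takes its place.

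**Lemma 2.** *Consider any network (1). Let $0\le e\le m$ and $L\ge1$ be integers, and let $I$ be a set of variables with*

$$|I|\ge 8m\Lambda(2L+m\Lambda). \tag{4}$$

*Then there are a set $S\subseteq\{0,1\}^I$, an integer $h_0$ with $0\le h_0\le|I|$, and numbers $\rho_i\ge0$, $i\in I$, with $\sum_i\rho_i\le L+1$, having the following properties.*

*(i) For $j\le e$, the values $\langle w_j,x\rangle$, $x\in S$, lie in an interval of length $\sum_i\rho_i|w_{j,i}|$.*

*(ii) Fix the variables outside $I$ in any way that makes $b_1,\dots,b_e$ constant on $S$. Then there are $x^0,\dots,x^L\in S$ with $|x^t|=h_0+t$, and real numbers $\alpha_j,\beta_j$, such that*

$$b_j(x^t)=\theta\Big(\alpha_j+\beta_jt+\sum_{l<j}v_{l,j}b_l(x^t)\Big)\qquad(j>e,\ \ 0\le t\le L). \tag{5}$$

**Proof.** A *block* is a vector in $\{-1,0,1\}^I$. It is *balanced* if its coordinates sum to zero. Put $\kappa=4m\Lambda$. By (4), $L+m\Lambda\le N$.

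*Step 1: blocks that break ties.* We keep a set $U$ of unused variables, initially $I$. The neurons are treated in the order $j=1,\dots,m$, and a tolerance $\varepsilon_j\ge0$ is defined for each.

At stage $j$, call a block $u$ *admissible* if it is balanced, its support lies in the current $U$ and has at most $\kappa$ elements, and $|\langle w_l,u\rangle|\le\varepsilon_l$ for all $l<j$. The zero block is admissible, and $-u$ is admissible whenever $u$ is.

Choose admissible blocks $u_{j,1},\dots,u_{j,2\Lambda}$ in turn, removing the support of each from $U$. Write $\gamma_{j,r}=\langle w_j,u_{j,r}\rangle$. The first block maximizes $\gamma_{j,1}$. Each later block maximizes $\gamma_{j,r+1}$ subject to $\gamma_{j,r+1}\le\gamma_{j,r}/2$. All these values are nonnegative. Put $\varepsilon_j=\gamma_{j,2\Lambda}$.

At most $2m\Lambda\kappa$ variables are used, so the final set $U$ has at least $4L\kappa$ elements. Call a block $u$ *null* if it is balanced and $|\langle w_j,u\rangle|\le\varepsilon_j$ for every $j$.

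*Step 2: every $\kappa$-element set $G\subseteq U$ contains the support of a nonzero null block.* This is a pigeonhole argument in the manner of Siegel's lemma. Start with the indicator vectors of the $\kappa/2$-element subsets of $G$. There are at least $2^{2m\Lambda}$ of them.

Suppose we have a subfamily on which $\langle w_l,\cdot\rangle$ has diameter at most $\varepsilon_l$ for each $l<j$. The difference of any two members was admissible throughout stage $j$. Hence $\langle w_j,\cdot\rangle$ has diameter at most $\gamma_{j,1}$ on the subfamily.

If this diameter is at most $\gamma_{j,r}$, bisect the range and keep the more populous half. The diameter is now at most $\gamma_{j,r}/2$. By the maximality of $\gamma_{j,r+1}$, it is therefore at most $\gamma_{j,r+1}$. After $2\Lambda-1$ bisections it is at most $\varepsilon_j$.

When all $j$ have been treated, at least $2^m\ge2$ vectors remain. The difference of two of them is the required block.

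*Step 3: many disjoint copies of one variable.* Let $Y\subseteq U$ have $2\kappa$ elements. By Step 2, fewer than $\kappa$ of them lie outside the supports of all null blocks supported in $Y$.

Choose uniformly at random an element $i_0\in U$ and $2L$ disjoint sets $G_1,\dots,G_{2L}\subseteq U\setminus\{i_0\}$, each of size $2\kappa-1$. For each $n$, with probability greater than $1/2$, some null block supported in $G_n\cup\{i_0\}$ is nonzero at $i_0$. Fix a choice for which this happens for at least $L$ indices.

Take $L$ such blocks, change their signs so that they equal $-1$ at $i_0$, and then replace that coordinate by $0$. We obtain blocks $u_1,\dots,u_L$ with disjoint supports. Each has coordinate sum $1$, and

$$|\langle w_j,u_t\rangle-w_{j,i_0}|\le\varepsilon_j\qquad\text{for all } j,t. \tag{6}$$

*Step 4: the set $S$.* Let $p\in\{0,1\}^I$ equal $1$ exactly where one of the blocks $u_{j,r}$ or $u_t$ equals $-1$. Let $S$ consist of the points

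$$p+z_{e+1}+\dots+z_m+u_1+\dots+u_t,\qquad 0\le t\le L, \tag{7}$$

where each $z_j$ is a sum of some of $u_{j,1},\dots,u_{j,\Lambda}$. The supports are disjoint, so (7) is a Boolean vector. Its coordinate sum is $h_0+t$, where $h_0=|p|$.

By (6) and admissibility, for every $j$ the value of $\langle w_j,\cdot\rangle$ at the point (7) is

$$\Big\langle w_j,\ p+\sum_{e<l\le j}z_l\Big\rangle+t\,w_{j,i_0}+E,\qquad |E|\le(L+m\Lambda)\varepsilon_j\le N\varepsilon_j. \tag{8}$$

For $j\le e$ these values lie in an interval of length $L|w_{j,i_0}|+2N\varepsilon_j$. Moreover,

$$2N\varepsilon_j\le 2N\cdot2^{1-2\Lambda}\gamma_{j,1}\le \frac1N\sum_{i\in I}|w_{j,i}|.$$

So (i) holds with $\rho_{i_0}=L+1/N$ and $\rho_i=1/N$ for $i\ne i_0$.

*Step 5: proof of (ii).* We choose $z_{e+1},\dots,z_m$ in turn. Suppose that $z_{e+1},\dots,z_{j-1}$ are chosen, and that for each $l<j$ the value of $b_l$ at (7) is a function $g_l(t)$ independent of $z_j,\dots,z_m$. For $j=e+1$ this holds by assumption.

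By (8), the argument of $\theta$ in neuron $j$ differs by at most $N\varepsilon_j$ from

$$c+\langle w_j,z_j\rangle+t\,w_{j,i_0}+\sum_{l<j}v_{l,j}g_l(t), \tag{9}$$

where $c$ does not depend on $t,z_j,\dots,z_m$. If $\varepsilon_j=0$, take $z_j=0$.

Otherwise, since $\gamma_{j,r+1}\le\gamma_{j,r}/2$, the $2^\Lambda$ possible values of $\langle w_j,z_j\rangle$ are at mutual distance at least

$$\gamma_{j,\Lambda}\ge2^\Lambda\varepsilon_j>2N\varepsilon_j.$$

For each $t$, at most one of them puts (9) into $[-N\varepsilon_j,N\varepsilon_j]$. As $2^\Lambda>L+1$, some $z_j$ avoids this for all $t$, and we choose it.

In both cases $b_j$ equals $\theta$ applied to (9), whatever $z_{j+1},\dots,z_m$ may be. This continues the induction and gives (5). ∎

### 2.3 Making a layer constant

We need two geometric facts. The first is a weighted form of the matrix theorem behind Ball's solution of the symmetric plank problem [2]. The proof is Ball's, including its use of Bang's sign argument [4]. We give it in order to have this exact form.

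**Lemma 3.** *Let $M$ be a real $k\times k$ matrix with ones on the diagonal. Let $c\in\mathbb R^k$ and $\omega_1,\dots,\omega_k>0$. Then there is $\mu\in\mathbb R^k$ with $\|\mu\|\le\|\omega\|$ and $|(M\mu)_j-c_j|\ge\omega_j$ for all $j$.*

**Proof.** By compactness we may assume that $M$ is invertible. Over positive diagonal matrices $\Delta=\operatorname{diag}(\delta_j)$, minimize

$$\operatorname{tr}(\Delta MM^T\Delta)^{1/2}-\sum_j\omega_j^2\ln\delta_j .$$

The first term is at least $\operatorname{tr}\Delta M=\sum_j\delta_j$, so a minimum exists. At the minimum write $\Delta M=HO$, with $H$ positive definite and $O$ orthogonal. Differentiation in $\ln\delta_j$ gives $H_{jj}=\omega_j^2$.

Among the vectors $y$ with $y_j=\pm\delta_j/\omega_j$, take one that maximizes $\langle Hy,y\rangle-2\langle\Delta c,y\rangle$. Changing the sign of $y_j$ cannot increase this value, so

$$|(Hy)_j-\delta_jc_j|\ge H_{jj}|y_j|=\delta_j\omega_j .$$

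Thus $\mu=O^Ty$ satisfies the required $k$ inequalities.

By Cauchy–Schwarz, $\delta_j^2=(HO)_{jj}^2\le H_{jj}(O^THO)_{jj}$. Hence $\|\mu\|^2=\sum_j\delta_j^2/\omega_j^2\le\operatorname{tr}H=\|\omega\|^2$. ∎

The second fact is Banaszczyk's bound [3]: vectors of norm at most $1$ in $\mathbb R^k$ can be given signs so that every coordinate of their sum is $O(\sqrt{\log 2k})$. Together with the rounding theorem of Lovász, Spencer and Vesztergombi [7], it yields an absolute constant $C_0$ with the following property.

**(R)** *Let $k\le N$ and $\tau>0$. Let finitely many vectors $g_i\in\mathbb R^k$ have norm at most $\tau$, and let $z_i\in[-1,1]$. Then there are $z_i'\in\{-1,1\}$ with $\|\sum_i(z_i-z_i')g_i\|_\infty<C_0\tau\sqrt\Lambda$.*

In the next lemma, rows with many scales are treated by the method of Yehuda and Yehudayoff [14]. Deleting columns under the control of a potential, followed by rounding with Banaszczyk's theorem, also occurs in Xie [13]. What matters for us is that the leading term $kq$ in the size of $J$ has coefficient one.

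**Lemma 4.** *Let $a_1,\dots,a_k\in\mathbb R^I$, where $k\ge1$ and $|I|\le N$. Let $q\ge1$ and $\tau\ge2$. Put $Q=q+C_0\tau\sqrt{k\Lambda}$, and suppose that $kQ\le N$. Then $I$ has a partition $J\cup D\cup I'$ with*

$$|J|\le k(Q+\Lambda+1),\qquad |D|\le CkQ\Lambda^2/\tau,$$

*and with the following property. Let $\rho_i\ge0$, $i\in I'$, have sum at most $q$. Let $W_1,\dots,W_k$ be closed intervals, where $W_j$ has length at most $\sum_{i\in I'}\rho_i|a_{j,i}|$. Then some $x\in\{0,1\}^J$ satisfies $\langle a_j,x\rangle\notin W_j$ for every $j$ such that $a_j$ is not zero on $I'$.*

**Proof.** Regard the $a_j$ as rows of a matrix. We delete columns one at a time from a set $U$, initially $I$.

*Step 1: marks.* Zero rows are *retired* from the start. Every other row *marks* a column where its entry has the largest absolute value. Let $h_j$ be the absolute value of the entry at the latest mark of row $j$. Rows that are not retired are *live*.

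Whenever a deletion leads to $\max_{i\in U}|a_{j,i}|\le h_j/2$ for a live row, that row is *updated*. If it vanishes on $U$, it retires. Otherwise it marks a column of $U$ with the largest absolute entry, and it retires if this is its mark number $2\Lambda$.

There are at most $2k\Lambda$ updates in all. After the updates, every live row satisfies $h_j/2<\max_{i\in U}|a_{j,i}|\le h_j$.

*Step 2: scaling.* For positive numbers $\lambda_j$, indexed by the live rows, put $g_{j,i}=\lambda_ja_{j,i}/h_j$. Let $g_i$ be the column $(g_{j,i})_j$, and define

$$\Phi(\lambda)=\sum_{i\in U}\max(\|g_i\|-1,0)-Q\sum_j\ln\lambda_j .$$

This function is convex. It is at least $\sum_j(\lambda_j/(2k)-Q\ln\lambda_j)-1$, so it has a minimum.

At a minimum, zero is a subgradient. Thus there are $\xi_i\in[0,1]$, equal to $1$ when $\|g_i\|>1$ and to $0$ when $\|g_i\|<1$, such that

$$\sum_{i:\ \xi_i>0}\xi_i\frac{g_{j,i}^2}{\|g_i\|}=Q\qquad\text{for every live } j. \tag{10}$$

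Summing over $j$ gives $\sum_i\xi_i\|g_i\|\le kQ\le N$. So at a minimum all $\|g_i\|\le N$ and all $\lambda_j\le2N$. In particular,

$$\min\Phi\ge-kQ\ln 2N. \tag{11}$$

*Step 3: deletions.* Take a minimizer. If some column has $\|g_i\|>\tau$, delete it, perform the updates, and repeat. Otherwise stop.

With the old $\lambda$, deleting the column lowers $\Phi$ by more than $\tau-1\ge\tau/2$. Removing an updated row from $\Phi$ raises it by at most $Q\ln2N$. If that row is still live, put it back with its new $h_j$ and with $\lambda_j=1/N$. This raises $\Phi$ by at most $1+Q\ln N$.

So $\min\Phi$ falls by at least $\tau/2$ for each deletion and rises by at most $CQ\Lambda$ for each update. Initially it is at most $k(1+Q\ln N)$, as the choice $\lambda_j=1/N$ shows. By (11), there are at most $CkQ\Lambda^2/\tau$ deletions.

*Step 4: the partition.* At the final minimizer, take $\xi$ to be a vertex of the polytope of all vectors satisfying the conditions in Step 2. There are at most $k$ equations (10), so at most $k$ coordinates of $\xi$ are fractional. Let $J'$ be the support of $\xi$. Since $\|g_i\|\ge1$ on $J'$, we have $|J'|\le kQ+k$.

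Let $J''$ consist of the first $\Lambda$ marked columns of each row that has $2\Lambda$ marks. These columns have been deleted, and $|J''|\le k\Lambda$.

Put $J=J'\cup J''$ and $I'=U\setminus J'$, and let $D$ be the set of the other deleted columns. The size bounds hold. Also $\|g_i\|\le\tau$ on $J'$ and $\|g_i\|\le1$ on $I'$. Now let $\rho$ and the intervals $W_j$ be given.

*Step 5: retired rows.* Only rows with $2\Lambda$ marks need attention. For such a row all entries on $U$ have absolute value at most $h_j$. So $W_j$ has length at most $Nh_j$, and the contribution of $J'$ ranges over an interval of length at most $Nh_j$. It is therefore enough that the contribution of $J''$ avoid a certain interval of length $2Nh_j$.

The subset sums of the first $\Lambda$ marked entries of the row are at mutual distance at least $2^\Lambda h_j>2Nh_j$. Hence a uniformly random assignment on $J''$ fails for this row with probability at most $2^{-\Lambda}$. As $k2^{-\Lambda}<1$, some assignment succeeds for all these rows. Fix it.

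*Step 6: live rows.* Write $x_i=(1+z_i')/2$ on $J'$. For suitable numbers $c_j$, it is enough to find signs $z_i'$ with

$$\Big|\sum_{i\in J'}g_{j,i}z_i'-c_j\Big|>\sum_{i\in I'}\rho_i|g_{j,i}|\qquad\text{for every live } j. \tag{12}$$

Let $\omega_j$ be the right side of (12) plus $C_0\tau\sqrt\Lambda$. The triangle inequality gives $\|\omega\|\le q+C_0\tau\sqrt{k\Lambda}=Q$. Put

$$y_{j,i}=\frac{\xi_ig_{j,i}}{Q\|g_i\|},\qquad M_{j,l}=\sum_{i\in J'}g_{j,i}\,y_{l,i}.$$

By (10), $M$ has ones on the diagonal. Take $\mu$ from Lemma 3 and let $z_i=\sum_l\mu_ly_{l,i}$. By Cauchy–Schwarz, $|z_i|\le\|\mu\|/Q\le1$. By the choice of $\mu$, we have $|\sum_ig_{j,i}z_i-c_j|\ge\omega_j$. Rounding $z$ by (R) gives (12). ∎

### 2.4 Minimality

We now apply Lemma 4 to the first $s$ layers and Lemma 2 to the others.

**Lemma 5.** *Suppose that a network with no empty layers computes $N$-bit parity. For every $0\le s\le d+1$ and every real $y\ge A_s$,*

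$$N\le\Pi+C\Big(y\sqrt m\,\Lambda^{3/2}+\frac{mN\Lambda^3}{y}+m\Lambda B_s+m^2\Lambda^2\Big). \tag{13}$$

**Proof.** We may assume $\Pi\le N$, so that $s\le\Lambda$. Put $L=B_s$ and $q_s=L+1$. For $r=s,\dots,1$ define

$$\tau_r=\frac{2y}{A_r},\qquad Q_r=q_r+C_0\tau_r\sqrt{k_r\Lambda},\qquad q_{r-1}=q_r+k_r(Q_r+\Lambda+1).$$

Then $\tau_r\ge2$, and

$$A_rq_r\le A_{r-1}q_{r-1}\le A_rq_r+2C_0y\sqrt{m\Lambda}+A_r(\Lambda+1). \tag{14}$$

Since $A_sq_s=\Pi+A_s$ and $\sum_{r\le s}A_r\le2y$, summation gives

$$q_0\le\Pi+Cy\sqrt m\,\Lambda^{3/2}. \tag{15}$$

If $q_0\ge N$, we are done. Otherwise (14) gives $k_rQ_r\le q_{r-1}\le N/A_{r-1}$.

Let $I_0$ be the set of all variables. For $r=1,\dots,s$, apply Lemma 4 to the input weights of layer $r$, restricted to $I_{r-1}$, with parameters $q_r$ and $\tau_r$. This gives partitions $I_{r-1}=J_r\cup D_r\cup I_r$ with

$$|J_r|\le q_{r-1}-q_r,\qquad |D_r|\le\frac{CN\Lambda^2}{A_{r-1}\tau_r}\le\frac{CmN\Lambda^2}{y}.$$

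Hence $|I_s|\ge N-q_0-CmN\Lambda^3/y$. In view of (15), it remains to prove that $|I_s|<8m\Lambda(2L+m\Lambda)$.

Suppose not. Apply Lemma 2 to $I_s$, with $e=k_1+\dots+k_s$, to obtain $S$ and $\rho$. Set the variables in all the $D_r$ to zero. We fix the variables of $J_1,\dots,J_s$ in turn, so that after step $r$ the first $r$ layers are constant on

$$Y_r=\{0,1\}^{J_{r+1}\cup\dots\cup J_s}\times S .$$

At step $r$, extend $\rho$ to $I_r$ by ones on $J_{r+1},\dots,J_s$ and by zeros on $D_{r+1},\dots,D_s$. Its sum is at most $(q_r-q_s)+L+1=q_r$.

Let $j$ be a neuron of layer $r$. The earlier layers are constant on $Y_{r-1}$. By Lemma 2(i), the argument of $\theta$ in neuron $j$ is therefore the contribution of $J_r$ plus a term lying in a fixed closed interval of length $\sum_{i\in I_r}\rho_i|w_{j,i}|$. Let $W_j$ be the negative of that interval.

Lemma 4 supplies values on $J_r$ for which these arguments have constant sign on $Y_r$. The only neurons it omits have zero weights on $I_r$, and they are constant in any case. This completes step $r$.

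After step $s$, all variables outside $I_s$ are fixed and the first $s$ layers are constant on $S$. Take $x^0,\dots,x^L$ from Lemma 2(ii). By (5) and Lemma 1, applied to the remaining layers, the set $\{0,\dots,L\}$ splits into at most $B_s=L$ intervals on which the output is constant. This also holds when no layers remain.

So the outputs at some $x^t$ and $x^{t+1}$ agree. But these inputs have different parities, a contradiction. ∎

**Theorem 6.** *Let $N\ge2$. If an ordered network with $m$ neurons and hidden widths $k_1,\dots,k_d$ computes $N$-bit parity, then*

$$2(k_1+1)\cdots(k_d+1)\ \ge\ N-C\,m^{5/4}\sqrt N\,\log^3N .$$

*The constant $C$ does not depend on the depth or on the weights.*

**Proof.** Discard the empty layers. We may assume $\Pi\le N$ and $m\le N^{2/3}$, since otherwise the claim is trivial. Put $y=m^{3/4}\sqrt N$, and let $s$ be the largest index with $A_s\le y$.

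If $s=d+1$, then $B_s=1$. Otherwise $A_s>y/(2m)$, and so $B_s\le2mN/y=2m^{1/4}\sqrt N$. In both cases each term in the brackets of (13) is $O(m^{5/4}\sqrt N\Lambda^3)$. ∎

One extra neuron multiplies the best product by a factor of at least $1+1/m$. From five hidden layers on, this gain exceeds the error in Theorem 6.

**Theorem 7.**

*(a) There is an absolute constant $N_0$ such that for all $N\ge N_0$ and all $d\ge5$,*

$$F_d(N)-1\le M_d(N)\le F_d(N).$$

*(b) For all but $O(X^{19/20}\log^4X)$ integers $N\le X$, the equality $M_d(N)=F_d(N)$ holds for every $d\ge5$.*

*(c) $M_4(N)=F_4(N)-O(\log N)$ and $M_3(N)=F_3(N)-O(N^{1/6}\log^{3/2}N)$.*

*In particular, $M_d(N)=(1+o(1))\,d\,(N/2)^{1/d}$ for every fixed $d\ge3$.*

**Proof.** The upper bounds are given by the counter (3). Write $m=M_d(N)$ and $F=F_d(N)$, and suppose that $m<F$.

Enlarging a narrowest layer shows that $\Pi_d(n+1)\ge(1+1/n)\Pi_d(n)$. If $\Pi_d(m)\ge N-E$ with $0\le E\le N/2$, it follows that

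$$N\ge\Pi_d(F-1)\ge(N-E)\Big(1+\frac{F-1-m}{F}\Big).$$

Therefore

$$F-1-m\le\frac{2FE}{N}. \tag{16}$$

(a) For $d\ge5$ we have $F\le F_5(N)=O(N^{1/5})$. Theorem 6 allows $E=O(N^{3/4}\log^3N)$. The right side of (16) is then $O(N^{-1/20}\log^3N)$, uniformly in $d$. For large $N$ it is less than $1$.

(b) If $N\le X$ and $m<F$ for some $d\ge5$, then

$$\Pi_d(m)\le N\le\Pi_d(m)+O(X^{3/4}\log^3X),\qquad m=O(X^{1/5}).$$

If $d\ge m-1$, then $\Pi_d(m)=2^m$. If $d<m-1$, then $\Pi_d(m)\ge2^d$, so $d\le\log_2X$. Hence only $O(X^{1/5}\log X)$ values of $\Pi_d(m)$ occur, and each accounts for $O(X^{3/4}\log^3X)$ values of $N$.

(c) Let $d$ be $3$ or $4$, and take a minimum network. It has $m=O(N^{1/d})$ neurons, so Theorem 6 gives $\Pi\ge N/2$ for large $N$. Consequently every hidden width is of order $N^{1/d}$. Thus $A_2=\Theta(N^{2/d})$ and $B_2=\Theta(N^{1-2/d})$.

Apply Lemma 5 with $s=2$. For $d=4$, the choice $y=N^{9/16}$ gives $E=O(N^{3/4}\log N)$. For $d=3$, the choice $y=A_2$ gives $E=O(N^{5/6}\log^{3/2}N)$. Both claims now follow from (16). ∎

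## 3 Minimum Gamba perceptrons on a band of levels

A *Gamba perceptron* has one hidden layer, and its output neuron reads only that layer. In a *generalized* Gamba perceptron the output neuron also reads the input. For parity, the known constructions use $N$ and $\lfloor N/2\rfloor$ hidden neurons respectively [8, 5], and [1] asks whether these numbers are minimal.

Lemma 2 answers the corresponding questions when correctness is required only on a band of levels $h\le|x|\le h+L$. In the middle of the cube, $L$ may be as large as $c\sqrt N/\log N$ for an absolute constant $c>0$.

**Theorem 8.** *Let $L\ge1$ and $h$ be integers with $24L^2\Lambda^2\le h\le N-24L^2\Lambda^2$. Consider networks that compute parity on all inputs with $h\le|x|\le h+L$.*

*(a) Such an ordered network with hidden widths $k_1,\dots,k_d$ exists if and only if $\Pi\ge L+1$.*

*(b) The minimum number of hidden neurons is exactly $\lfloor L/2\rfloor$ for generalized Gamba perceptrons, and exactly $L$ for Gamba perceptrons.*

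**Proof.** (a) If $\Pi\ge L+1$, apply the counter (3) to $|x|-h$, and negate the output neuron when $h$ is odd.

Conversely, suppose that $\Pi\le L$. Then $m\le L$, so any set $I$ of $24L^2\Lambda^2$ variables satisfies (4). Apply Lemma 2 with $e=0$. Set exactly $h-h_0$ variables outside $I$ to one and the rest to zero, which is possible by the assumption on $h$.

Lemma 2(ii) now gives inputs on the levels $h,\dots,h+L$ that satisfy (5). By Lemma 1, two consecutive ones receive the same output, a contradiction.

(b) The first claim is (a) with $d=1$.

For the second, the alternating sum of the $L$ neurons $\theta(|x|-h-i)$, $1\le i\le L$, equals the parity of $|x|-h$ on the band. So $L$ hidden neurons suffice.

A Gamba perceptron with $k<L$ hidden neurons has $m\le L$, and we obtain $L+1$ inputs as in (a). By (5), each hidden neuron changes its value at most once along them. So the output changes at most $k$ times, whereas parity changes $L$ times. ∎

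The following questions are left open by these arguments.

1. Does the value $F_d(N)-1$ in Theorem 7(a) ever occur?
2. Is $M_2(N)=(1+o(1))\sqrt{2N}$? Here the reserve of variables required in (4) is larger than $N$.
3. Does Theorem 8(b) remain true for $h=0$ and $L=N$, as asked in [1]?

## 4 Conclusions

For large $N$ and five or more hidden layers, arbitrary real weights save at most one neuron over the mixed radix counter for $N$-bit parity. For almost all $N$ they save none. With three or four hidden layers the counter is asymptotically minimal. The proof combines a restriction lemma with a sharp leading constant and a reduction of any small threshold network to a network with one real input. On narrow central bands of levels, that reduction alone gives the exact minimum at every depth.

## References

[1] M.Z. Arslanov, *N-bit parity neural networks with minimum number of threshold neurons*.

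[2] K. Ball, *The plank problem for symmetric bodies*, Invent. Math. 104 (1991) 535–543.

[3] W. Banaszczyk, *Balancing vectors and Gaussian measures of n-dimensional convex bodies*, Random Structures Algorithms 12 (1998) 351–360.

[4] T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. 2 (1951) 990–993.

[5] M.E. Hohil, D. Liu, S.H. Smith, *Solving the N-bit parity problem using neural networks*, Neural Networks 12 (1999) 1321–1323.

[6] R. Impagliazzo, R. Paturi, M.E. Saks, *Size–depth tradeoffs for threshold circuits*, SIAM J. Comput. 26 (1997) 693–707.

[7] L. Lovász, J. Spencer, K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin. 7 (1986) 151–160.

[8] M. Minsky, S. Papert, *Perceptrons*, MIT Press, Cambridge, 1969.

[9] K.-Y. Siu, V.P. Roychowdhury, T. Kailath, *Depth-size tradeoffs for neural computation*, IEEE Trans. Comput. 40 (1991) 1402–1412.

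[10] K.-Y. Siu, V.P. Roychowdhury, T. Kailath, *Rational approximation techniques for analysis of neural networks*, IEEE Trans. Inform. Theory 40 (1994) 455–466.

[11] D. Soiffer, N. Itty, C.D. Rosin, B. Bruell, M. DiCicco, G.N. Sárközy, R. Offstein, D. Reichman, *Improved upper bounds for slicing the hypercube*, arXiv:2602.16807 (2026).

[12] I. Wegener, *The complexity of the parity function in unbounded fan-in, unbounded depth circuits*, Theoret. Comput. Sci. 85 (1991) 155–170.

[13] X. Xie, *Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes*, arXiv:2612.14138 (2026).

[14] G. Yehuda, A. Yehudayoff, *Slicing the hypercube is not easy*, arXiv:2102.05536 (2021).

[15] H. Zhou, J. Li, *ScaleShift: base-two wire lower bounds for threshold circuits*, arXiv:2612.00239 (2026).
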